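# THE LIKELIHOOD RATIO OF ARMA MODELS OF ALL ORDERS AND STRONGLY CONSISTENT OFFLINE CLUSTERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalized quasi-likelihood fitting of ARMA models when neither the orders nor the distance of the roots from the unit circle are restricted. For a Gaussian ARMA$(p^*,q^*)$ process we show that the likelihood ratio statistic of the ARMA$(p,q)$ model equals $2\nu\log^+(n/\nu)+o((p+q+1)\log n)$, where $\nu=\lfloor\min(p-p^*,q-q^*)/2\rfloor$. This holds almost surely and uniformly over all $p\ge p^*$, $q\ge q^*$. Hence BIC minimized over all orders is strongly consistent, while a penalty of $c\log n$ per parameter with $c<1/2$ selects a model of order $n^{1-2c+o(1)}$. For Gaussian processes that are not ARMA, unrestricted BIC satisfies an oracle inequality. We obtain a strongly consistent algorithm for clustering by forecast functions whose only input is the data.

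**MSC2020 numbers:** 62M10; 62H30; 62F12.

**Keywords:** ARMA processes; order estimation; BIC; likelihood ratio; consistent clustering.

## 1. Introduction

Grouping time series by the rule that should be used to forecast them is a clustering problem with a correct answer. One can therefore ask whether an algorithm finds this answer as the series grow longer. Consistent algorithms were constructed in [2] for grouping ergodic processes by distribution, and in [3] for grouping them by covariance structure. For general ergodic processes the number of clusters has to be known [4].

Adamyan [1] considered grouping Gaussian ARMA processes by their forecast functions. His algorithm fits each series by BIC and compares the fitted models in the metric of Piccolo [5]. He proved weak consistency when the number of clusters and the maximal orders are known, under the regularity assumptions of [6], which include a compact parameter set.

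The restrictions on orders and parameters come from the theory of ARMA order estimation. Hannan [7] proved strong consistency of BIC, and of penalties of order $\log\log n$, for bounded orders and moving average zeros bounded away from the unit circle. The bound on the orders may grow like a power of $\log n$ [8]. Pötscher [9] admitted infinitely many models by modifying the selection rule, and the general results of [6, 10] concern finitely many compact models. For fixed orders, the likelihood ratio of an overfitted model was studied in [11, 12]. Consistency of BIC without a bound on the order was proved by Csiszár and Shields [13] for Markov chains, and by Gassiat and van Handel [14] for location mixtures. The first proof uses an explicit formula for the maximal likelihood, and the second uses independence and compact or slowly growing parameter sets. None of these is available here.

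In this paper we determine the size of the ARMA likelihood ratio for all orders simultaneously, including orders comparable with the sample size, over the whole causal and invertible region (Theorem 3.1). This gives the ARMA counterpart of the Csiszár–Shields theorem, and the growth exponent of the selected order when the penalty is too small (Theorem 3.2). The same method shows that BIC adapts to the best rational approximation of any nondeterministic stationary Gaussian process (Theorem 3.3). The consequence for clustering is Theorem 3.4.

## 2. Problem setup

Let $X$ be a centered stationary Gaussian process whose innovations $\epsilon_t=X_t-\mathbb E[X_t\mid X_{t-1},X_{t-2},\dots]$ have variance $\sigma^2>0$.

**Definition 2.1** (Invertibility). *The process $X$ is invertible if $\epsilon_t=\sum_{j\ge0}\pi_jX_{t-j}$ with $\pi_0=1$ and $\sum|\pi_j|<\infty$. Its forecast function is then $-\sum_{j\ge1}\pi_jX_{t-j}$.*

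We call $X$ an ARMA$(p^*,q^*)$ process if $\phi^*(B)X_t=\theta^*(B)\epsilon_t$, where $B$ is the backshift. Here $\phi^*,\theta^*$ are coprime real polynomials of degrees $p^*,q^*$, with constant term 1 and no zeros in $|z|\le1$. Such a process is invertible, with $\pi=\phi^*/\theta^*$. The Piccolo distance $d_{PIC}$ between two invertible processes is the $\ell^2$ distance between their sequences $\pi$.

The data are a finite family $\mathcal D=\{\mathbf x_i\}_{i\in\mathcal I}$, where $\mathbf x_i$ consists of the first $n_i$ values of an invertible process. Different series may be dependent and may have different innovation variances.

**Definition 2.2** (Ground truth and consistency [1, 2]). *The ground truth $\mathcal G$ is the partition of $\mathcal I$ according to forecast functions. An algorithm is strongly asymptotically consistent if, almost surely, it returns $\mathcal G$ whenever $\min_i n_i$ is large enough.*

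We now describe the fit of one series $x=(X_1,\dots,X_n)^\top$. For a power series $g=\sum g_jz^j$, let $T_n(g)=(g_{i-j})$ be the lower triangular $n\times n$ Toeplitz matrix. Note that $T_n(g\tilde g)=T_n(g)T_n(\tilde g)$. Let $\mathcal S_p$ be the compact set of real polynomials $\prod_{i=1}^p(1-a_iz)$ with all $|a_i|\le1$, and put

$$\widehat\sigma_n^2(p,q)=\min_{\phi\in\mathcal S_p,\ \theta\in\mathcal S_q}\ \frac1n\|T_n(\phi/\theta)x\|^2 .$$

By continuity this is the infimum over all causal and invertible ARMA$(p,q)$ models. Up to an additive constant, $-\frac n2\log\widehat\sigma^2_n(p,q)$ is the maximal Gaussian quasi-log-likelihood with zero initial values, as in [1, 6].

**Definition 2.3** (Unrestricted estimator). *Let $c_n\ge1$ and $c_n/\log n\to c\in[0,\infty)$. We set*

$$(\widehat p,\widehat q)\in\operatorname*{argmin}_{p\ge0,\ q\ge0}\ \big\{n\log\widehat\sigma_n^2(p,q)+(p+q)c_n\big\},\tag{2.1}$$

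*and denote by $\widehat\phi,\widehat\theta,\widehat\sigma$ the corresponding estimates.*

The minimum exists because $n\widehat\sigma_n^2(p,q)\ge X_1^2$. Ties are broken arbitrarily. BIC has $c=1$, while AIC and the Hannan–Quinn criterion have $c=0$.

For a real power series $g$ with $g_0>0$, let $P_g$ be the law on $\mathbb R^n$ under which $T_n(g)x$ is standard normal, and let $f_g$ be its density. The fitted law is $P_{\widehat\phi/(\widehat\sigma\widehat\theta)}$. We compare laws by the Bhattacharyya distance $H(P,Q)=-\log\int\sqrt{dP\,dQ}$.

## 3. Main results

### 3.1. Estimation of the model over all orders

Put $\psi_n(v)=v\log^+(n/v)$ and $\psi_n(0)=0$.

**Theorem 3.1** (The likelihood ratio at all orders). *Let $X$ be a Gaussian ARMA$(p^*,q^*)$ process and $\nu(p,q)=\lfloor\min(p-p^*,q-q^*)/2\rfloor$. Then almost surely*

$$\sup_{p\ge p^*,\ q\ge q^*}\ \frac1{(p+q+1)\log n}\left|\,n\log\frac{\widehat\sigma_n^2(p^*,q^*)}{\widehat\sigma_n^2(p,q)}-2\psi_n(\nu(p,q))\right|\longrightarrow0 .$$

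**Theorem 3.2** (The selected order). *Let $X$ be a Gaussian ARMA$(p^*,q^*)$ process. The following hold almost surely.*

*(i) If $c>1/2$, in particular for BIC, then $(\widehat p,\widehat q)=(p^*,q^*)$ for all large $n$, and $(\widehat\phi,\widehat\theta)\to(\phi^*,\theta^*)$.*

*(ii) If $0\le c\le1/2$, then $\log(1+\widehat p+\widehat q)/\log n\to1-2c$.*

For a general process, define the best compromise between excess forecast error and complexity:

$$r_n=\min_{p,q}\ \min_{\phi\in\mathcal S_p,\ \theta\in\mathcal S_q}\Big\{\sigma^{-2}\,\mathbb E\|T_n(\phi/\theta)x\|^2-n+(p+q+1)\log n\Big\}.$$

This is a version of the index of resolvability of Barron and Cover [15].

**Theorem 3.3** (Oracle inequality). *Let $X$ be any centered stationary Gaussian process with $\sigma^2>0$, let $P$ be the law of $x$, and let $c>1/2$. Then*

$$(\widehat p+\widehat q)\log n+H\big(P,P_{\widehat\phi/(\widehat\sigma\widehat\theta)}\big)$$

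*is $O_P(r_n)$, and almost surely it is $O(r_n\log n)$.*

The main term in Theorem 3.1 is the gain from removing the $\nu$ largest periodogram ordinates, at the price of four parameters each. The difficult part is to show that no rational filter does better. The threshold in Theorem 3.2 is an instance of the minimal penalty phenomenon found by Birgé and Massart [16] for linear Gaussian models.

Causality cannot be omitted from the search. An unconstrained AR$(n-1)$ model has residuals $(X_1,0,\dots,0)$ and BIC value $n\log X_1^2-\log n$, so it eventually beats the true model on the event $|X_1|<\sigma$. We do not decide consistency at $c=1/2$. Nor do we treat non-Gaussian noise, the exact likelihood, or the cost of computing (2.1).

Below, $C$ denotes constants that do not depend on sample sizes or orders. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

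### 3.2. The Bhattacharyya distance of a filter

Put $L_n(g)=f_g/f_1$ and $H_n(g)=H(P_1,P_g)$. Under white noise, $L_n(g)$ is a martingale in $n$. The substitution $y=T_n(\tilde g)x$ carries $P_g$ to $P_{g/\tilde g}$, so $H(P_g,P_{\tilde g})=H_n(g/\tilde g)$.

If $Ax$ is standard normal under $P$ and $\tilde Ax$ is standard normal under $Q$, a Gaussian integral gives

$$H(P,Q)=\frac12\sum_i\log\cosh t_i,\tag{3.1}$$

where the $e^{t_i}$ are the singular values of $\tilde AA^{-1}$.

**Lemma 3.1.** *(a) For nondegenerate centered Gaussian laws, $H(P,R)\le2H(P,Q)+2H(Q,R)$. Also $H_n(1/g)=H_n(g)$.*

*(b) For $m\le n$ we have $H_m(g)\le\min(1,2m/n)H_n(g)$.*

*(c) If $\|T_n(\log g)\|\le1/4$, then $H_n(g)$ and $\|T_n(\log g)\|_F^2$ agree up to absolute constant factors.*

*(d) If $H_m(g)\le1$, then $(g_0-1)^2+\sum_{0<j<m}g_j^2\le CH_m(g)$.*

*Proof.* (a) By Horn's inequality [17], the vector of logarithmic singular values of a product is majorized by the sum of the ordered vectors for the factors. The function $\log\cosh$ is convex and $\cosh2t\le\cosh^4t$, so $\log\cosh(s+t)\le2\log\cosh s+2\log\cosh t$. Now use (3.1). The second claim is the symmetry of $H$.

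(b) Given the first $m$ coordinates, the conditional mean of $(L_{m+l}/L_m)^{1/2}$ is

$$g_0^{l/2}(2\pi)^{-l/2}\int\exp\{-(\|y\|^2+\|T_l(g)y+v\|^2)/4\}\,dy$$

for some vector $v$. Completing the square shows that this is largest for $v=0$. Thus $H_{m+l}\ge H_m+H_l$, and the claim follows because $H\ge0$.

(c) Write $W=T_n(g)=I+A$. The exponential series gives $\|A\|<0.3$ and $\|A\|_F\asymp\|T_n(\log g)\|_F$. Since $A$ is triangular, $\|A+A^\top\|_F\ge\sqrt2\|A\|_F$, and therefore $\|W^\top W-I\|_F\asymp\|A\|_F$. All $|t_i|\le1/4$, so $\|W^\top W-I\|_F^2\asymp\sum t_i^2\asymp H_n(g)$.

(d) For $W=T_m(g)$ the $t_i$ are bounded. Hence $g_0\ge1/C$ and $\|W^\top W-I\|_F^2\le CH_m(g)$. The last row of $W^\top W$ is $g_0(g_{m-1},\dots,g_0)$. ∎

The next lemma extracts information about $\log g$ even when $T_n(g)$ is very badly conditioned.

**Lemma 3.2.** *Write $zg'/g=\sum_{j\ge1}\xi_jz^j$ and $\Gamma_m=(\xi_{i+j+1})_{0\le i,j<m}$. For $0<t\le1$, at most $CH_{2m}(g)/t^2$ singular values of $\Gamma_m$ exceed $tm$.*

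*Proof.* Let $T=T_{2m}(g)$, $F=T_{2m}(zg'/g)$ and $\Delta=\operatorname{diag}(1,\dots,2m)$. Then $\Delta T-T\Delta=T_{2m}(zg')=TF$, that is,

$$T^{-1}\Delta T=\Delta+F.$$

Take a singular value decomposition $T=U\operatorname{diag}(e^{t_i})V^\top$. The matrix $M=U^\top\Delta U$ is symmetric and has norm $2m$. The identity shows that $V^\top(F-F^\top)V$ has entries $2M_{ij}\sinh(t_j-t_i)$.

By (3.1), at most $CH_{2m}(g)$ indices have $|t_i|>1$. After their rows and columns are set to zero, the squared Frobenius norm is at most

$$C\sum_{|t_i|,|t_j|\le1}M_{ij}^2(t_i^2+t_j^2)\le Cm^2H_{2m}(g).$$

So $F-F^\top$ is a matrix of rank at most $CH_{2m}(g)$ plus a matrix of squared Frobenius norm at most $Cm^2H_{2m}(g)$. The same holds for its lower left $m\times m$ block, which is $\Gamma_m$ with the columns reversed. ∎

### 3.3. An entropy bound for rational filters

In this subsection $N$ is large, $N/2$ stands for its integer part, and

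$$\lambda=\log N,\qquad h=\lceil\sqrt\lambda\rceil,\qquad w=\lambda^{2h+8},\qquad\delta(a)=\max(1-|a|,1/N).$$

Note that $\log w\le C\sqrt\lambda\log\lambda$ and that $\delta$ is 1-Lipschitz.

A *filter* is an expression $g=\gamma\prod_a(1-az)/\prod_b(1-bz)$ with $\gamma>0$. Its *numerator roots* $a$ and *denominator roots* $b$ form two conjugation invariant lists in the closed unit disc. Common factors are allowed. In each list, count the roots with positive imaginary part and modulus greater than $1-1/\lambda$. Let $\mu(g)$ be the smaller of the two counts.

Fix $K\ge1$, on which constants may depend, and let $1\le k\le N^2$. We first show that the roots of a filter close to white noise gather around few points.

**Lemma 3.3.** *Let $g$ have fewer than $k$ roots and $H_{N/2}(g)\le Kk\lambda$. There is a set $S$ of at most $\mu(g)+Ck/\sqrt\lambda$ points of the closed disc such that every root $a$ of $g$ lies within $w^2\delta(a)$ of $S\cup\overline S\cup\{-1,1\}$.*

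*Proof.* Replacing $g$ by $1/g$ if necessary, assume that $\mu(g)$ is the count for the denominator. Put these $\mu(g)$ roots into $S$. Every denominator root $b$ is now within $2\lambda\delta(b)$ of $S\cup\overline S\cup\{\pm1\}$.

For a numerator root $a$, let $D_a=\{z:|z-a|\le w\delta(a)\}$. The conclusion already holds for $a$ if $w\delta(a)\ge1/2$. It also holds if $D_a$ contains a denominator root $b$, since then $\delta(b)\le(w+1)\delta(a)$.

Go through the other numerator roots in increasing order of $\delta$, and keep $a$ if $D_a$ is disjoint from the discs already kept. Each of these roots $a$ is within $2w\delta(a)$ of a kept root. We add the kept roots to $S$, and it remains to count them.

At most $k/h$ kept discs contain more than $h$ roots. Consider any other kept disc $D_a$. By the pigeonhole principle, applied to $h+1$ consecutive annuli, there is a number $r=\lambda^{2j}/N$, with $j$ an integer, such that

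$$\lambda^4\delta(a)\le r,\qquad R:=\lambda^2r\le w\delta(a)<1/2,$$

and no root lies in $\{r<|z-a|\le R\}$. There are at most $\lambda$ possible values of $r$. Fix one, and let $A_r$ be the set of these kept roots with that value.

Put $\tau=\lceil8/R\rceil$, $J=\lceil20\lambda\rceil$ and $m=\tau J$. Then

$$m\le C\lambda/R=C/(\lambda r)\le CN/\lambda^5.$$

For $a\in A_r$ let $\zeta_a=a/|a|$, so that $|a-\zeta_a|\le r$, and define

$$Q_a(z)=\Big(\frac1\tau\sum_{j<\tau}(\overline{\zeta_a}z)^j\Big)^J.$$

This polynomial has degree less than $m$. On the closed disc it satisfies

$$|Q_a|\le1,\qquad|Q_a(z)-1|\le m|z-\zeta_a|,\qquad|Q_a(z)|\le2^{-J}\le N^{-13}\ \text{ if }|z-a|>R.$$

Let $\Pi$ be the matrix whose columns are the coefficient vectors of the $Q_a$. The discs $\{|z-a|\le R\}$ are disjoint, so $\sum_a|Q_a|\le2$ on the circle. Also, each $|Q_a|$ has mean at most $CR$ there. The Cauchy–Schwarz inequality and Parseval's identity give $\|\Pi\|^2\le CR$.

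We have $\xi_j=\sum_b\pm b^j$, where the sum runs over all roots and numerator roots carry the minus sign. Hence

$$(\Pi^\top\Gamma_m\Pi)_{a,a'}=\sum_b\pm\,b\,Q_a(b)Q_{a'}(b).$$

The off-diagonal entries have modulus at most $kN^{-13}$. All roots within $R$ of $a$ are numerator roots within $2r$ of $\zeta_a$. Each of them, including $a$ itself, contributes $-\zeta_a(1+O(1/\lambda))$ to the diagonal entry. The remaining roots contribute at most $kN^{-13}$ in total.

Thus all singular values of $\Pi^\top\Gamma_m\Pi$ are at least $1/2$. It follows that $\Gamma_m$ has $|A_r|$ singular values greater than $1/(CR)\ge m/(C'\lambda)$. Lemmas 3.2 and 3.1(b) give

$$|A_r|\le C\lambda^2H_{2m}(g)\le C\lambda^2\frac mN\,k\lambda\le Ck/\lambda^2.$$

Summing over $r$ completes the proof. ∎

The central estimate concerns the Shtarkov integral [18] of a family of filters close to white noise.

**Proposition 3.1.** *Let $0\le\nu\le k$ be an integer. Let $\mathcal A$ be a set of at most $N^{Kk}$ filters, each having fewer than $k$ roots, $|\log\gamma|\le2\lambda$, $\mu(g)\le\nu$ and $H_{N/2}(g)\le Kk\lambda$. Then for $N\ge N_0(K)$,*

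$$\int_{\mathbb R^N}\max_{g\in\mathcal A}f_g\le\exp\big\{\psi_N(\nu)+Ck\sqrt\lambda\log\lambda\big\}.$$

*Proof.* We partition $\mathcal A$ in three stages and then bound the integral over each part.

*Step 1: positions of the roots.* In each ring $\{2^j/N\le\delta(a)<2^{j+1}/N\}$ of the closed disc choose a maximal $2^j/(Nw)$-separated set. The union $\mathcal U$ of these sets has at most $CNw^2$ points. Every $a$ has a point $u(a)\in\mathcal U$ in its own ring with

$$|a-u(a)|\le\min(\delta(a),\delta(u(a)))/w.$$

For any $y$, at most $C\lambda w^8\le w^9$ points $u\in\mathcal U$ satisfy $|u-y|\le w^3\delta(u)$.

Partition $\mathcal A$ according to the set $Z=\{u(a):a\text{ is a root of }g\}$. Take $S$ from Lemma 3.3. Every $u\in Z$ is within $w^3\delta(u)$ of $u(S)\cup\overline{u(S)}\cup\{\pm1\}$. So once $u(S)$ is chosen, $Z$ is a subset with at most $k$ elements of a given set of size $Ckw^9$.

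A set of size $M$ has at most $(e(1+M/s))^s$ subsets of size at most $s$. The logarithm of the number of parts is therefore at most

$$\nu\log\big(e(1+CNw^2/\nu)\big)+Ck\sqrt\lambda+Ck\log w\le\psi_N(\nu)+Ck\sqrt\lambda\log\lambda,$$

where the first term is absent if $\nu=0$.

Fix a part, and put $\rho=1-1/N$ and $\ell=\log g$. For $|z|\le\rho$ we have $|1-uz|\ge\delta(u)$. As in the multipole method [19], we expand around $u=u(a)$:

$$\log(1-az)=\log(1-uz)-\sum_{j\ge1}\frac1j\Big(\frac{(a-u)z}{1-uz}\Big)^j.$$

The error after $h$ terms is at most $w^{-h}\le N^{-2\log\lambda}$. Let $\mathcal V$ be the complex span of $1$, $\log(1-uz)$ and $(z/(1-uz))^j$, for $u\in Z$ and $1\le j\le h$. Every $\ell$ in the part is within $N^{-20}$ of $\mathcal V$, uniformly on $|z|\le\rho$. The real dimension of $\mathcal V$ is at most $Ck\sqrt\lambda$.

We shall use twice the usual volume bound, valid for any seminorm: a set of diameter $A$ lying within $\eta$ of a subspace of real dimension $D$ splits into at most $(C(1+A/\eta))^D$ parts of diameter at most $4\eta$.

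*Step 2: the operator norm.* On the circle $z=\rho e^{i\omega}$ we have

$$|\ell|\le Ck\lambda,\qquad|\ell'|\le kN\le N^3,\qquad\int_0^{2\pi}|\ell'|\,d\omega\le Ck\lambda.\tag{3.2}$$

Let $z_1,\dots,z_M$, with $M=N^5$, be consecutive equally spaced points of this circle. Consider the seminorm

$$\|\ell\|_{\rm var}=|\ell(z_1)|+\sum_{i\ge2}|\ell(z_i)-\ell(z_{i-1})|.$$

By (3.2), $\|\ell\|_{\rm var}\le Ck\lambda$. The volume bound splits our part into at most $\exp(Ck\sqrt\lambda\log\lambda)$ parts of diameter at most $k/\lambda^3$.

Fix one of these parts and a member $\ell^\circ$ of it. For another member $\ell$, put $y_i=\lambda^2\operatorname{Re}(\ell-\ell^\circ)(z_i)$. Follow this sequence by an integer walk started at 0, which at time $i$ takes unit steps towards $y_i$ until its distance from $y_i$ is less than 1. Each step lowers the distance by 1, so the total number of steps is at most $\lambda^2\|\ell-\ell^\circ\|_{\rm var}\le k/\lambda$. There are at most $(2M+1)^{k/\lambda}\le e^{Ck}$ such walks. Do the same for the imaginary part, and split according to the two walks.

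If $g$ and $\tilde g$ now lie in the same part, then $d=\log(g/\tilde g)$ satisfies $|d|\le3\lambda^{-2}$ on $|z|=\rho$. Conjugation by $\operatorname{diag}(\rho^i)$, whose condition number is at most $e$, turns $T_N(d)$ into $T_N(d(\rho\,\cdot))$. Hence

$$\|T_N(d)\|\le9\lambda^{-2}.\tag{3.3}$$

*Step 3: the Frobenius norm.* For such a pair, Lemma 3.1(a) and (c) give $\|T_{N/2}(d)\|_F^2\le Ck\lambda$. So $N\sum_{j\le N/4}d_j^2\le Ck\lambda$. For the larger lags we use (3.2):

$$\sum_jj\,d_j^2\rho^{2j}=\frac1{2\pi}\int_0^{2\pi}\overline{d(z)}\,z\,d'(z)\,d\omega\le Ck.$$

Thus each part has diameter at most $C\sqrt{k\lambda}$ in the seminorm $(N\sum_{j<N}|d_j|^2)^{1/2}$, which dominates $\|T_N(d)\|_F$. A further splitting into at most $\exp(Ck\sqrt\lambda\log\lambda)$ parts achieves

$$\|T_N(d)\|_F^2\le k/\lambda.\tag{3.4}$$

*Step 4: one part.* Let $\mathcal C$ be a final part and $g,\tilde g\in\mathcal C$. By (3.3), (3.4) and Lemma 3.1(c), the singular values $e^{t_i}$ of $T_N(g/\tilde g)$ satisfy $|t_i|\le9\lambda^{-2}$ and $\sum t_i^2\le Ck/\lambda$. So under white noise

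$$\mathbb E\,L_N(g/\tilde g)^\lambda=\prod_i\frac{e^{\lambda t_i}}{\sqrt{1+\lambda(e^{2t_i}-1)}}\le\exp\Big(C\lambda^2\sum_it_i^2\Big)\le e^{Ck\lambda}.$$

The substitution $y=T_N(\tilde g)x$ and Jensen's inequality give

$$\int\max_{g\in\mathcal C}f_g=\mathbb E\max_{g\in\mathcal C}L_N(g/\tilde g)\le\big(N^{Kk}e^{Ck\lambda}\big)^{1/\lambda}\le e^{C'k}.$$

Summing over the parts proves the proposition. ∎

We apply the proposition to finite nets. Let $\mathcal N_k$ consist of the filters with fewer than $k$ roots and $|\log\gamma|\le\lambda$, for which $\log\gamma$ and the real and imaginary parts of all roots are multiples of $N^{-10}$. Then $|\mathcal N_k|\le N^{21k}$.

Let $g$ have fewer than $k$ roots and $|\log\gamma|\le\lambda$. Rounding these numbers towards zero gives a filter $g^\circ\in\mathcal N_k$. Each coefficient of $\log g$ changes by at most $2kN^{-10}$, so $\|T_N(\log(g^\circ/g))\|\le2N^{-7}$. For $n\le N$ it follows that

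$$H_n(g^\circ/g)\le1,\qquad|\log f_{g^\circ}(y)-\log f_g(y)|\le1\ \text{ whenever }\|T_n(g)y\|^2=n.\tag{3.5}$$

### 3.4. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1. Step 1: reduction to white noise.* Put $\mathbf e=\sigma^{-1}T_n(\pi)x$. Its entries are

$$e_t=\epsilon_t/\sigma-v_t,\qquad v_t=\sigma^{-1}\sum_{j\ge t}\pi_jX_{t-j}.\tag{3.6}$$

The sequence $v$ is independent of $(\epsilon_t)_{t\ge1}$, and $\sum\mathbb Ev_t^2<\infty$. By the Cameron–Martin theorem, the law of $(e_t)_{t\ge1}$ is absolutely continuous with respect to that of standard white noise. The observations are functions of this sequence. So in proving almost sure statements we may assume that it is standard white noise.

Define

$$\Lambda_n(p,q)=n\log\frac{\sigma^2\|\mathbf e\|^2}{n\widehat\sigma_n^2(p,q)}.$$

This is nonnegative when $p\ge p^*$ and $q\ge q^*$. The statistic in the theorem is $\Lambda_n(p,q)-\Lambda_n(p^*,q^*)$. Let $N$ be the power of two with $N/2<n\le N$.

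*Step 2: bounds on the nets.* We claim that almost surely, for all large $n$, all $k\le N^2$ and all $g\in\mathcal N_k$, the likelihood ratios at $\mathbf e$ satisfy

$$\log L_n(g)\le46k\lambda-2H_{N/2}(g),\tag{3.7}$$

$$\log L_n(g)\le\psi_N(\mu(g))+Ck\sqrt\lambda\log\lambda.\tag{3.8}$$

The process $e^{H_{N/2}(g)}L_n(g)^{1/2}$, $n\ge N/2$, is a positive supermartingale with initial mean 1. It ever exceeds $N^{23k}$ with probability at most $N^{-23k}$. A union bound and the Borel–Cantelli lemma give (3.7).

If $H_{N/2}(g)>23k\lambda$, then (3.8) follows from (3.7). Let $\mathcal A$ be the set of the other $g\in\mathcal N_k$ with $\mu(g)=\nu$. By Doob's inequality, the submartingale $\max_{\mathcal A}L_n(g)$, $n\le N$, exceeds $e^{k\sqrt\lambda}$ times the bound of Proposition 3.1 with probability at most $e^{-k\sqrt\lambda}$. These probabilities are summable over $\nu\le k$, $k\ge1$ and dyadic $N$. This proves (3.8).

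*Step 3: the upper bound for all orders.* Take any $(p,q)$ and put $k=p+q+p^*+q^*+1$. Let $\phi_n,\theta_n$ attain $\widehat\sigma_n(p,q)$, and set

$$g=\gamma\,\frac{\phi_n\theta^*}{\theta_n\phi^*},\qquad\gamma=\frac\sigma{\widehat\sigma_n(p,q)}.$$

Then $\|T_n(g)\mathbf e\|^2=n$, and

$$2\log L_n(g)=\Lambda_n(p,q)+\|\mathbf e\|^2-n-n\log(\|\mathbf e\|^2/n)\ge\Lambda_n(p,q).$$

Suppose that $k\le N^2$ and $\Lambda_n(p,q)\ge-\lambda^2$. For large $n$ we have $1/2\le\gamma^2\le n/e_1^2$, so $|\log\gamma|\le\lambda$. By (3.5),

$$\Lambda_n(p,q)\le2\log L_n(g^\circ)+2.\tag{3.9}$$

The roots contributed by $\phi^*$ and $\theta^*$ stay away from the circle, so $\mu(g^\circ)\le\min(p,q)/2$. Also $\psi_N(u)\le\psi_n(v)+2v$ for $0\le u\le v$. Hence (3.8) gives

$$\Lambda_n(p,q)\le2\psi_n\big(\min(p,q)/2\big)+C(p+q+1)\sqrt\lambda\log\lambda.\tag{3.10}$$

This inequality is trivial if $\Lambda_n(p,q)<-\lambda^2$. It also holds if $k>N^2$, since $\Lambda_n(p,q)\le n\log(\|\mathbf e\|^2/e_1^2)\le2N\lambda$. So almost surely (3.10) holds for all large $n$ and all $(p,q)$ at once.

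*Step 4: fixed orders.* Fix $(p,q)$ and suppose that $\Lambda_n(p,q)\ge-\lambda^2$ for infinitely many $n$. Along these $n$, (3.7) and (3.9) give $H_{N/2}(g^\circ)\le\lambda^2$. By Lemma 3.1(b) and (d), $g^\circ\to1$ coefficientwise, and hence so does $g$.

Every limit point $(\phi,\theta)$ of $(\phi_n,\theta_n)$ therefore satisfies $\phi\theta^*=\theta\phi^*$. By coprimality, $\phi^*$ divides $\phi$ and $\theta^*$ divides $\theta$. In particular,

$$\Lambda_n(p,q)<-\lambda^2\ \text{ eventually, if }p<p^*\text{ or }q<q^*.\tag{3.11}$$

If $p\ge p^*$ and $q\ge q^*$, continuity of roots shows that eventually at most $p-p^*$ numerator roots and $q-q^*$ denominator roots of $g^\circ$ have modulus above $1-1/\lambda$. So $\mu(g^\circ)\le\nu(p,q)$, and

$$\Lambda_n(p,q)\le2\nu(p,q)\log n+o(\log n).\tag{3.12}$$

For $p\ge p^*$ and $q\ge q^*$ we have $\psi_n(\min(p,q)/2)\le\psi_n(\nu(p,q))+C\lambda$. Use (3.10) for $p+q\ge k_1$ and (3.12) for the finitely many other pairs, and then let $k_1\to\infty$. This proves the upper bound of the theorem. We also have $0\le\Lambda_n(p^*,q^*)=o(\log n)$.

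*Step 5: the lower bound.* Here we take $\lambda=\log n$. The models are nested, so it suffices to prove, uniformly in $\nu\ge1$, that

$$\Lambda_n(p^*+2\nu,q^*+2\nu)\ge2\psi_n(\nu)-o(\nu\lambda).\tag{3.13}$$

For $\nu>n/\lambda^6$ this follows from $\Lambda_n\ge0$. Assume that $\nu\le n/\lambda^6$.

Consider the Fourier frequencies $\omega_j=2\pi j\lceil\lambda^3\rceil/n$, where $1\le j\le M=\lfloor n/(4\lceil\lambda^3\rceil)\rfloor$. Given $\nu$ of them, let $Z$ be the set of the $2\nu$ points $e^{\pm i\omega_j}$. Put $\beta=1-\sqrt\lambda/n$ and

$$G(z)=\prod_{\zeta\in Z}\frac{1+\beta}2\cdot\frac{1-\zeta z}{1-\beta\zeta z},\qquad T=T_n(G).$$

Each factor has modulus at most 1 on the disc, so $\|T\|\le1$.

Let $s$ be the projection of $\mathbf e$ on the sinusoids with these frequencies. Write $s_t=\sum_\zeta b_\zeta\zeta^{t-1}$, so that $\|s\|^2=n\sum|b_\zeta|^2$. The vector $Ts$ consists of the first $n$ coefficients of $\sum_\zeta b_\zeta G/(1-\zeta z)$. Hence

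$$\|Ts\|^2\le\frac1{2\pi}\int_0^{2\pi}\Big(\sum_\zeta\frac{|b_\zeta|}{|1-\beta\zeta e^{i\omega}|}\Big)^2d\omega.$$

The diagonal entries of this quadratic form are $1/(1-\beta^2)\le n/\sqrt\lambda$. On the circle, $|1-\beta\zeta z|+|1-\beta\zeta'z|\ge\beta|\zeta-\zeta'|$, so the other entries are at most $C\lambda/|\zeta-\zeta'|$. By the spacing of the frequencies, their sum in each row is at most $Cn/\lambda$. Therefore

$$\|Ts\|^2\le C\lambda^{-1/2}\|s\|^2.\tag{3.14}$$

Given $s$, the variable $\langle T(\mathbf e-s),Ts\rangle$ is centered Gaussian with variance at most $\|Ts\|^2$. Its modulus exceeds $4\sqrt{\nu\lambda}\|Ts\|$ with probability at most $2n^{-8\nu}$. There are at most $n^\nu$ sets $Z$. So almost surely, for large $n$, this happens for no $\nu$ and no $Z$.

The matrix $Q=I-T^\top T$ satisfies $0\le Q\le I$, and thus

$$\langle Q\mathbf e,\mathbf e\rangle^{1/2}\|s\|\ge\langle Q\mathbf e,s\rangle=\|s\|^2-\|Ts\|^2-\langle T(\mathbf e-s),Ts\rangle.$$

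Together with (3.14) this gives

$$\big(\|\mathbf e\|^2-\|T\mathbf e\|^2\big)^{1/2}\ge(1-C\lambda^{-1/2})\|s\|-C\lambda^{-1/4}\sqrt{\nu\lambda}.\tag{3.15}$$

The squared norms of the projections of $\mathbf e$ on the $M$ frequencies are independent $\chi^2_2$ variables. The number of them exceeding $2\log(M/(\nu\lambda^2))$ is binomial with mean $\nu\lambda^2$. It is less than $\nu$ with probability at most $e^{-\nu\lambda^2/8}$. So almost surely, for large $n$ and every $\nu$, we can choose $Z$ with $\|s\|^2\ge2\psi_n(\nu)-C\nu\log\lambda$.

For this $Z$ take $\phi=\phi^*\prod_Z(1-\zeta z)$ and $\theta=\theta^*\prod_Z(1-\beta\zeta z)$. Then

$$\Lambda_n(p^*+2\nu,q^*+2\nu)\ge n\log\frac{\|\mathbf e\|^2}{\|T\mathbf e\|^2}-4\nu n\log\frac2{1+\beta}\ge\frac n{\|\mathbf e\|^2}\big(\|\mathbf e\|^2-\|T\mathbf e\|^2\big)-4\nu\sqrt\lambda.$$

Now (3.15) and $\|\mathbf e\|^2/n\to1$ give (3.13). ∎

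*Proof of Theorem 3.2.* The estimator maximizes $\Lambda_n(p,q)-(p+q)c_n$. The value of this function at $(p^*,q^*)$ is at least $-(p^*+q^*)c_n$.

(i) By (3.10), $\Lambda_n(p,q)\le(\frac12+o(1))(p+q+1)\log n$ uniformly. Since $c>1/2$, this excludes all pairs outside a fixed finite set. Within this set, (3.11) excludes the pairs with $p<p^*$ or $q<q^*$. The remaining pairs other than $(p^*,q^*)$ are excluded by (3.12), because $2\nu(p,q)\le(p+q-p^*-q^*)/2$. The convergence of the coefficients follows from Step 4.

(ii) Put $\alpha=1-2c$ and $s=\widehat p+\widehat q$. If $c=0$, the bound $\Lambda_n\le2N\lambda$ gives $s\le Cn\log n$. If $c>0$, take $0<\eta<2c$. For $p+q\ge n^{\alpha+\eta}$, inequality (3.10) gives uniformly

$$\Lambda_n(p,q)-(p+q)c_n\le-(\eta/2-o(1))(p+q)\log n.$$

So eventually $s<n^{\alpha+\eta}$.

For the reverse bound let $0<\eta<\alpha$ and $\nu=\lceil n^{\alpha-\eta}\rceil$. By (3.13), the maximized function is at least $(2\eta-o(1))\nu\log n$ at $(p^*+2\nu,q^*+2\nu)$. By (3.10), its value at $(\widehat p,\widehat q)$ is at most $(s+1)\log n$. So eventually $s+1\ge\eta\nu$. ∎

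### 3.5. Proof of Theorem 3.3

Take $N=n$, and let $f$ and $\Sigma_n$ be the density and covariance matrix of $x$. Let $\phi^\dagger,\theta^\dagger$, of orders $p^\dagger,q^\dagger$, attain $r_n$. Put $g^\dagger=\phi^\dagger/(\sigma\theta^\dagger)$ and $m=\lceil r_n/\lambda\rceil$. The excess forecast error is nonnegative, so $m\ge p^\dagger+q^\dagger+1$ and $m\lambda\le2r_n$. The choice $p=q=0$ shows that $r_n=O(n)$.

Let $Y=\log(f/f_{g^\dagger})(x)$. Since $\det\Sigma_n\ge\sigma^{2n}$,

$$\mathbb EY=\tfrac12\big(\mathbb E\|T_n(g^\dagger)x\|^2-n-\log\det(\Sigma_n/\sigma^2)\big)\le r_n/2.$$

Jensen's inequality gives $H(P,P_{g^\dagger})\le r_n/4$. Also $\mathbb Ee^{-Y}=1$, so $\mathbb E|Y|\le r_n/2+2$. A polynomial $Y$ of degree two in Gaussian variables satisfies $\mathbb P(|Y|>Cu\,\mathbb E|Y|)\le2e^{-u}$ for all $u>0$ [20, Chapters 5–6]. Hence $Y=O_P(r_n)$, and $Y=O(r_n\log n)$ almost surely.

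By Markov's inequality applied to $(f_g/f)^{1/2}$, almost surely for large $n$, all $k\le n^2$ and all $g\in\mathcal N_k$,

$$\log(f_g/f)(x)\le46k\lambda-2H(P,P_g).\tag{3.16}$$

Let $m\le k\le n^2/2$, and let $\mathcal A$ be the set of $g\in\mathcal N_k$ with $H(P,P_g)\le23k\lambda$. For $g\in\mathcal A$, the filter $g/g^\dagger$ has fewer than $2k$ roots and $\mu(g/g^\dagger)\le(k+m)/4$. By Lemma 3.1(a), $H_n(g/g^\dagger)\le47k\lambda$. Moreover,

$$\mathbb E\max_{\mathcal A}(f_g/f)(x)=\int\max_{\mathcal A}f_g=\int\max_{\mathcal A}f_{g/g^\dagger},$$

and Proposition 3.1 applies to the last integral. By Markov's inequality, almost surely for large $n$ and all such $k$,

$$\log(f_g/f)(x)\le(k+m)\lambda/4+4\lambda+Ck\sqrt\lambda\log\lambda\tag{3.17}$$

for $g\in\mathcal A$. By (3.16), this extends to all $g\in\mathcal N_k$.

Now put $\widehat g=\widehat\phi/(\widehat\sigma\widehat\theta)$ and $\widehat k=\widehat p+\widehat q+1$. We have $X_1^2\le n\widehat\sigma^2\le\|x\|^2$, and $\|x\|^2=O(n)$ almost surely by the ergodic theorem. So eventually $|\log\widehat\sigma|\le\lambda$, and comparison with $(p,q)=(0,0)$ in (2.1) gives $\widehat k=O(n)$. Comparison with $g^\dagger$ in (2.1), together with (3.5), gives

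$$\log(f_{\widehat g^\circ}/f)(x)\ge\tfrac12c_n(\widehat k-m)-Y-1.\tag{3.18}$$

Either $\widehat k<m$, or (3.17) applies with $k=\widehat k$. Since $c/2>1/4$, in both cases $\widehat k\lambda\le C(r_n+|Y|)$. Then (3.16) and (3.18) give $H(P,P_{\widehat g^\circ})\le C(r_n+|Y|)$. By (3.5) and Lemma 3.1(a), the same bound holds for $\widehat g$. ∎

### 3.6. Strong consistency of Algorithm 1

We return to clustering. The fitting step below is that of [1] with its restrictions removed. The farthest-point step is replaced by thresholding, a device used in [4] when mixing rates are known.

**Algorithm 1** Clustering by forecast functions

**Require:** $\mathcal D$

1. Set $n\leftarrow\min_in_i$ and $\tau\leftarrow\lceil\log n\rceil$.
2. For each $i$, fit $\mathbf x_i$ by (2.1) with penalty $\log n_i$ per parameter, and expand $\widehat\phi_i/\widehat\theta_i=\sum_l\widehat\pi_{i,l}z^l$.
3. For each pair $i,j$, set $\widehat d_{PIC}(\mathbf x_i,\mathbf x_j)\leftarrow\big\{\sum_{l\le\tau}(\widehat\pi_{i,l}-\widehat\pi_{j,l})^2\big\}^{1/2}$.
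4. Join $i$ and $j$ by an edge if $\widehat d_{PIC}(\mathbf x_i,\mathbf x_j)\le1/\log n$.

**Output:** the connected components and the fitted orders.

**Theorem 3.4.** *Suppose that each series comes from an invertible Gaussian process with $r_n=O(n^{1-\eta})$ for some unknown $\eta>0$. Then Algorithm 1 is strongly asymptotically consistent. The assumption holds for all Gaussian ARMA processes, and for these the fitted orders are also eventually correct, almost surely.*

*Proof.* Consider one series, write $n$ for its length, and put $g^*=\pi/\sigma$. By (3.6), the covariance matrix of $T_n(g^*)x$ is at least $I$. So in (3.1) for the pair $(P,P_{g^*})$ all $t_i$ are nonnegative.

Let $\sigma_t^2$ be the least mean square error of predicting $X_t$ from $X_1,\dots,X_{t-1}$. Then

$$H(P,P_{g^*})\le\frac12\sum_it_i=\frac14\sum_{t\le n}\log\frac{\sigma_t^2}{\sigma^2}\le\frac14\sum_{t\le n}\Big(\frac{\sigma_t^2}{\sigma^2}-1\Big)\le\frac{r_n}4.$$

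Theorem 3.3 and Lemma 3.1(a) give $H_n(\widehat g/g^*)=O(n^{1-\eta}\log n)$ almost surely. By Lemma 3.1(b) and (d), the coefficients of $u=\widehat g/g^*-1$ up to lag $\lceil\log n\rceil$ have $\ell^2$ norm $O(n^{-\eta/4})$. Since $\widehat\pi-\pi=\pi(u-u_0)/(1+u_0)$ and $\pi\in\ell^1$, the same bound holds for $\widehat\pi-\pi$.

Apply this to each of the finitely many series, and let $n=\min_in_i\to\infty$. Within a ground-truth cluster, $\widehat d_{PIC}=O(n^{-\eta/4})=o(1/\log n)$. Between different clusters, $\widehat d_{PIC}\to d_{PIC}>0$. So eventually the edges join exactly the pairs in the same cluster.

For an ARMA process, the true polynomials have excess forecast error $\sum_{t\le n}\mathbb Ev_t^2=O(1)$ by (3.6). Hence $r_n=O(\log n)$. The claim about the orders is Theorem 3.2(i). ∎

Theorem 3.4 also covers long memory. If $(1-B)^dX_t=\epsilon_t$ with $0<d<1/2$, then $\sum_{j\ge1}|\pi_j|=1$ and $\sum_{j>p}|\pi_j|=O(p^{-d})$. The truncation of $\pi$ at lag $p$ therefore lies in $\mathcal S_p$, and $r_n=O(p\log n+np^{-2d})$. The choice $p=\lceil\sqrt n\rceil$ gives $r_n=O(n^{1-d})$.
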